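# THE CONDITIONAL GRADIENT METHOD HAS NO COMPUTABLE RATE OF CONVERGENCE ON A NONCONVEX LINEAR-QUADRATIC TIME-LAG PROBLEM

Claude

*Autonomous unpublished manuscript*

#### Abstract

We construct an optimal control problem with a scalar linear state equation, one time lag, two bounded controls, a nonconvex quadratic cost and rational data, and apply to it the conditional gradient algorithm of Wong and Teo. From each rational bang-bang initial control, the iterates converge in $L_1$ to a stationary control. The numbers in $(-1,0)$ which occur as limiting costs are exactly the upper semicomputable ones. For one initial control, the convergence is slower than every computable rate. Whether the iterates have an $L_\infty$ accumulation point is undecidable. A second family of nonconvex linear-quadratic problems shows that square summability is the only restriction on a decreasing lower bound for the stationarity gaps.

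## 1. Introduction

Wong and Teo [18] proposed a conditional gradient algorithm with Armijo steps for nonlinear time-lag optimal control problems. Their convergence theorem is of the kind introduced by Mayne and Polak [13]: an $L_\infty$ accumulation point of the iterates, should there be one, satisfies a first order necessary condition. The theorem offers no test for its hypothesis and no rate. One might hope to supply both for simple problems, such as linear-quadratic problems with finitely many rational coefficients.

For convex costs, the error in the cost is $O(1/i)$ after $i$ iterations, and growth conditions give faster rates [5], [11]. Recent lower bounds for convex problems are given in [7], [8], and convex examples with nonconvergent iterates in [2]. For nonconvex costs, Lacoste-Julien [12] showed that the smallest of the first $i$ stationarity gaps is $O(i^{-1/2})$. He left open whether the lower bound of [3] for steepest descent could be adapted to this setting.

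In this paper, we show that neither a test nor a computable rate exists once convexity is dropped, even for one fixed linear-quadratic time-lag problem (Theorem 4.1). We also determine which numbers in $(-1,0)$ are limiting costs for that problem. The second question we settle concerns the gaps. A positive nonincreasing sequence bounds them from below on some linear-quadratic problem if and only if it is square summable (Theorem 5.1). Section 6 shows that the exponent $1/2$ of [12] cannot be raised even for piecewise polynomial data.

Computable monotone sequences with noncomputable limits go back to Specker [17]. The closest results known to us for iterative methods are those of Neumann [15] on fixed point iterations and of Boche, Pohl and Poor [1] on block Gauss–Seidel methods. They allow general computable functions as data, so a computation can be built into the data themselves. Hardness results for gradient methods in finite dimensions are found in [4], [6]. Here the cost is a single quadratic functional, and the behaviour we obtain is impossible for a rational quadratic programme in finitely many variables (Remark 4.1).

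We borrow the simulation of machines by piecewise linear maps from [10], [14], [16], and the form of our characterization from the theorem of Hochman and Meyerovitch on entropies [9]. The main new step is Theorem 3.1. Although the Hessian of the cost is symmetric, the switching times of the iterates can follow the recursion $P\mapsto\max(P,WP)$ for an arbitrary rational matrix $W$. One control component copies the other without disturbing it, and this removes the symmetry.

## 2. Statement of the problem and basic definitions

We work with the scalar equation
$$\dot x(t)=a(t)x(t-h)+\langle b_0(t),w(t)\rangle+\langle b_1(t),w(t-h)\rangle,\qquad 0<t\le T,\tag{1}$$
where $x=0$ on $[-h,0]$ and $w=0$ on $[-h,0)$. The admissible controls are the measurable functions from $[0,T]$ into $U$, where $U=[0,1]$ or $U=[0,1]^2$. Controls which agree almost everywhere are identified. The cost to be minimized is
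$$J(w)=\rho_0\,x(T)^2+\int_0^T\big[\rho(t)x(t)^2+f(t,w(t))\big]\,dt,\tag{2}$$
where $f$ is a polynomial of degree at most two in $w$. All coefficients are piecewise continuous in $t$. Since the admissible states and controls are uniformly bounded, the cost can be cut off outside a bounded set so that the assumptions of [18] hold.

The problem is *rational* if $h,T,\rho_0$ are rational and its coefficients are piecewise polynomials with rational coefficients and finitely many rational breakpoints. A control is *bang-bang* if its components take only the values $0$ and $1$. It is *rational bang-bang* if, in addition, it has finitely many switching times, all rational.

Let $H(w)$ be the negative of the $L_2$ gradient of $J$. By [18, Theorem 3.1], this is the derivative of the Hamiltonian with respect to the control. The *gap* at $w$ is
$$G(w)=\max_{\bar w\text{ admissible}}\int_0^T\langle H(w)(t),\bar w(t)-w(t)\rangle\,dt.\tag{3}$$
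We call $w$ *stationary* if $G(w)=0$. This is the necessary condition (22) of [18].

The algorithm of [18] has parameters $\alpha,\beta\in(0,1)$. Given $w^i$, it proceeds as follows.

**STEP 1.** Find a maximizer $\bar w^i$ in (3), and put $G_i=G(w^i)$. If $G_i=0$, stop; all later iterates are then taken equal to $w^i$.

**STEP 2.** Let $\sigma_i$ be the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ for which
$$J(w^i+\sigma(\bar w^i-w^i))\le J(w^i)-\alpha\sigma G_i.\tag{4}$$

**STEP 3.** Put $w^{i+1}=w^i+\sigma_i(\bar w^i-w^i)$.

(Inequality (18) of [18] is printed in the reverse direction. We follow Lemma 4.1 and Remark 4.2 of that paper.)

Since $J$ is quadratic,
$$J(w^i+\sigma(\bar w^i-w^i))=J(w^i)-\sigma G_i+\sigma^2\Gamma_i,$$
where $\Gamma_i\le\bar\Gamma$ for a constant $\bar\Gamma>0$. Thus (4) is equivalent to
$$\sigma\Gamma_i\le(1-\alpha)G_i,\tag{5}$$
and $\sigma_i\ge\min\{1,\beta(1-\alpha)G_i/\bar\Gamma\}$. Summing (4) gives the standard estimates
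$$\alpha\sum_i\sigma_iG_i\le J(w^0)-\inf J,\qquad \sum_iG_i^2<\infty.\tag{6}$$

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. A *computable rate* is a computable nonincreasing sequence of positive rationals tending to zero. Maxima, inequalities and the parts $y^\pm=\max(\pm y,0)$ of vectors are taken componentwise. We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the sum of the absolute values of the entries of a vector or matrix.

The proofs of the lemmas are collected in the Appendix.

## 3. The cost functional and its gradient

Fix $m\ge1$ and put $h=4m$. Let $I_j=[4j-4,4j-3)$ for $j=1,\dots,m$. Let $I$ be the union of these intervals and $\chi$ its indicator function. On $I_j$ we use the local coordinate $s=t-(4j-4)\in[0,1)$. For $w=(u,v)$, define $p,q\in R^m$ by
$$p_j=\int_{I_j}u\,dt,\qquad q_j=\int_{I_j}v\,dt .$$
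The time lag allows a scalar state to produce any quadratic form in these $2m$ numbers.

**LEMMA 3.1.** *Let $Q(p,q)$ be a quadratic form with rational coefficients. There are an integer $T>h$ and step functions $a,\rho$, with rational values and breakpoints, such that the solution of*
$$\dot x(t)=a(t)x(t-h)+\chi(t)u(t)+\chi(t-h)v(t-h)\tag{7}$$
*with zero initial data satisfies $\int_0^T\rho x^2\,dt=Q(p,q)$ for all $u,v\in L_2$.*

Let $W$ be a rational $m\times m$ matrix and let $L=4|W|_1+2$. Apply the lemma to $Q(p,q)=\langle q-p,Wq\rangle$. We denote by $(\mathrm P_W)$ the rational problem with equation (7), control region $[0,1]^2$ and cost
$$J(w)=\int_0^T\rho x^2\,dt+\int_I\big[s(u-v)+Lv-L(u+v)^2\big]dt+\int_{[0,T]\setminus I}(u+v)\,dt.\tag{8}$$

For $P,P'\in[0,1]^m$, let $[P',P]$ be the bang-bang control which vanishes outside $I$ and, on $I_j$, has $u=1$ exactly for $s<P'_j$ and $v=1$ exactly for $s<P_j$.

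**THEOREM 3.1.** *Apply the algorithm to $(\mathrm P_W)$, with any $\alpha,\beta\in(0,1)$ and any bang-bang $w^0$.*

(i) *If $w^i=(u,v)$, then $w^{i+1}$ vanishes outside $I$, and on $I_j$ it is given by*
$$w^{i+1}(t)=\begin{cases}(1,1)&\text{if }u(t)+v(t)\ge1,\\ (1,0)&\text{if }u(t)=v(t)=0\text{ and }s<(Wq)_j,\\ (0,0)&\text{otherwise.}\end{cases}\tag{9}$$
*Moreover, $J(w^i)-J(w^{i+1})\ge G_i$.*

(ii) *The iterates converge almost everywhere and in $L_1$ to a stationary control $w^\infty$. They have an $L_\infty$ accumulation point if and only if the algorithm stops.*

(iii) *Suppose that the sequence*
$$P^{k+1}=\max(P^k,WP^k)\tag{10}$$
*stays in $[0,1]^m$ and that $w^0=[P^0,P^0]$. Then $w^{2k}=[P^k,P^k]$, $w^{2k+1}=[P^{k+1},P^k]$, and*
$$J(w^{2k})=-3L|P^k|_1,\qquad G_{2k+1}\ge\tfrac12L\,|P^{k+1}-P^k|_1.\tag{11}$$

**PROOF.** Outside $I$ we have $H=(-1,-1)$. On $I_j$, differentiation of (8) gives
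$$\begin{aligned}H_u&=\big[(Wq)_j-s\big]+2L(u+v),\\ H_v&=\big[s-(Wq)_j-(W^{\mathsf T}(q-p))_j\big]-L+2L(u+v).\end{aligned}\tag{12}$$
Each square bracket has absolute value at most $2|W|_1+1=L/2$. Where $u+v\ge1$, both $H_u$ and $H_v$ are therefore at least $L/2$. Where $u=v=0$, we have $H_v\le-L/2$ and $H_u=(Wq)_j-s$. Hence, at a bang-bang control, neither component of $H$ vanishes on a set of positive measure. The maximizer $\bar w^i$ is thus unique, and it is the right side of (9). If $G_i=0$, uniqueness gives $\bar w^i=w^i$, so (9) also holds when the algorithm stops.

Write $\bar w^i-w^i=(u',v')$, and let $p',q'$ be the corresponding vectors of integrals. On $I$ we have $u',v'\ge0$. Therefore $|q'-p'|$ and $|q'|$ are at most $|p'+q'|$. Cauchy's inequality on each $I_j$ now gives
$$\Gamma_i=\langle q'-p',Wq'\rangle-L\int_I(u'+v')^2dt\le(|W|_1-L)\,|p'+q'|^2\le0 .$$
By (5), the unit step is accepted, and it lowers the cost by at least $G_i$. The new control is again bang-bang, so (i) follows by induction.

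By (9), the iterates are nondecreasing on $I$ and vanish outside $I$ for $i\ge1$. They therefore converge almost everywhere, in $L_1$ and in $L_2$. The limit is stationary because $G$ is continuous in $L_2$ and $G_i\to0$. If the algorithm stops, the sequence is eventually constant. If it does not, the costs decrease strictly, so the iterates are distinct bang-bang controls and their mutual $L_\infty$ distances are at least $1$. This proves (ii).

Rule (9) sends $[P^k,P^k]$ to $[P^{k+1},P^k]$, and the latter to $[P^{k+1},P^{k+1}]$. Substitution in (8) gives the first part of (11). In the second of these steps only $v$ changes. It rises from $0$ to $1$ on a set of measure $|P^{k+1}-P^k|_1$, on which $u=1$ and hence $H_v\ge L/2$. This gives the second part of (11). ∎

## 4. The limits of the conditional gradient algorithm

A *counter machine* has finitely many states, one of them a halting state, and counters $c_1,\dots,c_d$. A *transition* is a pair $\tau=(l,Z)$, where $l$ is a nonhalting state and $Z\subset\{1,\dots,d\}$. It applies when the state is $l$ and $Z$ is the set of indices of the counters equal to zero. It prescribes the next state and an increment $\delta(\tau)\in\mathbb Z^d$ of the counters. We consider only runs in which the counters stay nonnegative. The configurations of a run are numbered $k=0,1,\dots$, and $c_1(k)$ is the value of the first counter in configuration $k$.

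**LEMMA 4.1.** *For each counter machine there are a rational $r\times r$ matrix $A$ and a linear form $\Lambda$ on $R^r$, equal to a sum of three distinct coordinates, with the following property. From an initial configuration and a rational $\lambda>0$ one can compute a rational vector $z^0\ge0$ such that the sequence $z^{k+1}=(Az^k)^+$ satisfies*
$$\Lambda(z^{3k})=\Lambda(z^{3k+1})=\Lambda(z^{3k+2})=\lambda2^{-c_1(k)}$$
*for every configuration $k$ of the run. All entries of each $z^k$ lie in $[0,\Lambda(z^k)]$. If configuration $k$ is halting, then $z^{3k+3}=0$.*

Let $\varphi_0,\varphi_1,\dots$ be a standard numbering of the partial recursive functions.

**LEMMA 4.2.** *There is a counter machine, with input $e\ge0$, for which the sum $S(e)=\sum_k2^{-c_1(k)}$ over the configurations of the run has these properties.*

(i) *If $\varphi_e(j)=n_j+1$ with $n_j\ge0$ for every $j\ge1$, then the machine does not halt and*
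$$S(e)=2+4\sum_{j\ge1}2^{-n_j}.$$
*For each $j$ there is a $k\ge j$ with $c_1(k)=n_j$.*

(ii) *If $\varphi_e(1)$ is either $0$ or undefined, then $S(e)\le2$, and the machine halts exactly in the first case.*

We can now state the main result.

**THEOREM 4.1.** *There is a rational problem of the form (1), (2), with $U=[0,1]^2$ and a nonconvex cost, for which the following statements hold for all $\alpha,\beta\in(0,1)$.*

(i) *From every rational bang-bang $w^0$, the iterates are uniquely determined rational bang-bang controls which can be computed exactly. They converge almost everywhere and in $L_1$ to a stationary control $w^\infty$.*

(ii) *A number $\theta\in(-1,0)$ equals $J(w^\infty)$ for some rational bang-bang $w^0$ if and only if $\theta$ is upper semicomputable.*

(iii) *There is one rational bang-bang $w^0$ such that, for every computable rate $\{\varepsilon_i\}$,*
$$J(w^i)-J(w^\infty)\ge\varepsilon_i\quad\text{and}\quad\|w^i-w^\infty\|_{L_1}\ge\varepsilon_i\quad\text{for all large }i,$$
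*and $G_i\ge\varepsilon_i$ for infinitely many $i$.*

(iv) *No algorithm decides, given a rational bang-bang $w^0$, whether the iterates have an $L_\infty$ accumulation point.*

**PROOF.** *The problem.* Take $A$ and $\Lambda$ from Lemma 4.1 for the machine of Lemma 4.2. Put
$$\kappa=2r+|A|_1,\qquad F(z)=\kappa\Lambda(z)-\langle\mathbf 1,2z-Az\rangle,$$
where $\mathbf 1=(1,\dots,1)$. The bound on the entries of $z^k$ gives $F(z^k)\ge0$ for every $k$. Let $m=2r+1$, write $P=(\xi,\eta,\pi)\in R^r\times R^r\times R$, and define
$$WP=\big(A\xi+\eta,\ \xi-A\xi,\ F(\xi)\big).$$
The required problem is $(\mathrm P_W)$. Part (i) follows from Theorem 3.1, since (9) involves only rational operations on the switching times.

*The simulation.* Let $e\ge0$, and let $\mu>0$ be a rational number with $\mu S(e)\le1$. Let $\{z^k\}$ be the sequence of Lemma 4.1 for the input $e$ and $\lambda=\mu/(9L\kappa)$. Define $P^k=(\xi^k,\eta^k,\pi^k)$ by (10), starting from $P^0=(0,z^0,0)$.

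With $y^k=\eta^k-\xi^k+A\xi^k$, the first two blocks of (10) read
$$\xi^{k+1}=\xi^k+(y^k)^+,\qquad\eta^{k+1}=\eta^k+(y^k)^-.$$
Consequently
$$y^{k+1}=y^k+(y^k)^--(y^k)^++A(y^k)^+=A(y^k)^+ .$$
Since $y^0=z^0$, we obtain $(y^k)^+=z^k$ and $\xi^k=\sum_{j<k}z^j$. The numbers $F(\xi^k)$ start at zero and are nondecreasing, so $\pi^{k+1}=F(\xi^k)$.

We have $\sum_k\Lambda(z^k)=3\lambda S(e)<\infty$. Hence $\xi^k$ has a limit $\xi$, and $y^k\to0$. The nonnegative vectors $P^k$ therefore increase to $P^\infty=(\xi,\ \xi-A\xi,\ F(\xi))$, and
$$|P^\infty|_1=\kappa\Lambda(\xi)=3\kappa\lambda S(e)=\frac{\mu S(e)}{3L}<1 .$$
Thus Theorem 3.1(iii) applies to the rational bang-bang control $w^0=[P^0,P^0]$, which is computable from $e$ and $\mu$. Since $|P^{k+1}-P^k|_1\ge|z^k|_1\ge\Lambda(z^k)$, it gives
$$J(w^\infty)=-\mu S(e),\qquad G_{6k+1}\ge\frac{\mu}{18\kappa}\,2^{-c_1(k)}\tag{13}$$
for every configuration $k$ of the run. If the machine does not halt, (13) shows that the algorithm does not stop. If it halts, then $y^k$ is eventually zero, $P^k$ is eventually constant, and the algorithm stops.

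*Proof of (ii).* By (i), the costs $J(w^i)$ form a computable nonincreasing sequence of rationals. Their limit $J(w^\infty)$ is therefore upper semicomputable.

Conversely, let $\theta\in(-1,0)$ be upper semicomputable, and choose a rational $\mu$ with $0<2\mu<-\theta$. The positive number $(-\theta/\mu-2)/4$ is the limit of a computable strictly increasing sequence of dyadic rationals starting at $0$. Write each increment of that sequence as a finite sum of terms $2^{-n}$ with $n\ge0$, and list all the exponents as $n_1,n_2,\dots$. This sequence is computable, so $\varphi_e(j)=n_j+1$ for some $e$ and all $j\ge1$. Lemma 4.2(i) gives $\mu S(e)=-\theta<1$, and (13) gives $J(w^\infty)=\theta$.

*Proof of (iii).* Define a computable sequence $\{n_j\}$ as follows. Put $n_j=n$ if $j=2^g3^n5^t7^y$, where $g\le n$ and the computation of $\varphi_g(n)$ ends after exactly $t$ steps with the value $y$. For all other $j\ge1$, put $n_j=j$. Each pair $(g,n)$ accounts for at most one index $j$, so
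$$\sum_{j\ge1}2^{-n_j}\le\sum_{j\ge1}2^{-j}+\sum_{n\ge0}(n+1)2^{-n}=5.$$
Choose $e$ with $\varphi_e(j)=n_j+1$ for $j\ge1$, and take $\mu=1/22$. Then $\mu S(e)\le1$. Let $w^0$ be the corresponding control, and put $C=\mu/(18\kappa)$.

Let $\{\varepsilon_i\}$ be a computable rate. The function
$$n\mapsto\min\{i:\varepsilon_i\le C2^{-n-1}\}$$
is total and recursive, so it equals $\varphi_g$ for some $g$. For every large $i$ there is an $n\ge g$ with $C2^{-n-1}<\varepsilon_i\le C2^{-n}$, and then $\varphi_g(n)>i$. By construction, $n_j=n$ for some $j\ge\varphi_g(n)$. By Lemma 4.2(i), $c_1(k)=n$ for some $k\ge j$. Put $i'=6k+1$, so that $i'>i$. Theorem 3.1(i) and (13) give
$$J(w^i)-J(w^\infty)\ge G_{i'}\ge C2^{-n}\ge\varepsilon_i\ge\varepsilon_{i'} .$$
This proves the assertions about the cost and the gap.

By (12), $J$ is Lipschitz in the $L_1$ norm on the admissible controls, with some integer constant $K$. Applying the bound for the cost to the computable rate $\{K\varepsilon_i\}$ gives the bound for $\|w^i-w^\infty\|_{L_1}$.

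*Proof of (iv).* Given a Turing machine, we can compute an $e$ such that $\varphi_e(1)=0$ if that machine halts, and $\varphi_e(1)$ is undefined otherwise. Take $\mu=1/2$. By Lemma 4.2(ii), the simulation above and Theorem 3.1(ii), the iterates have an $L_\infty$ accumulation point exactly when the Turing machine halts. ∎

**REMARK 4.1.** Both nonconvexity and infinite dimension are needed. For a convex cost, the $O(1/i)$ bound excludes (iii).

For a rational quadratic function on a rational polytope in $R^n$, the iterates always have a stationary accumulation point. It is a critical point of the restriction of the function to the affine hull of some face. These critical points form a rational affine subspace on which the function is constant, so the limiting cost is rational. If the iterates are rational and computable, the errors in the cost are then bounded by a computable rate.

**REMARK 4.2.** The limits in (ii) and (iii) are not optimal, and the optimal control itself is easy to find. By concavity, $v-(u+v)^2+3\ge(1-u)+(1-v)$ on $[0,1]^2$, as one checks at the four corners. Together with the bound $L/2$ on the brackets in (12), this shows that $[\mathbf 1,\mathbf 1]$ is the unique optimal control. The difficulty thus lies in the algorithm.

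The lag is used only in Lemma 3.1. The same cost can be produced without a lag by using $2m$ state variables and a terminal cost.

## 5. The rate of decrease of the gap

Theorem 4.1(iii) excludes a computable rate for the gap at the last iterate. For the best iterate, (6) gives $\min_{j\le i}G_j=o(i^{-1/2})$. We now show that (6) is sharp.

Let $b:[0,1]\to[-1,1]$ be continuous and strictly increasing. Take $T=2$ and $U=[0,1]$, with $\dot x=u$ on $(0,1]$ and $\dot x=0$ on $(1,2]$. Let
$$J(u)=-\tfrac12x(2)^2+\int_0^1\big[b(t)u-u^2\big]dt+30\int_1^2(u-t+1)^2dt.\tag{14}$$
The last term forces short steps, while the others keep the gap large.

Let $u^*=1$ on $[0,1]$ and $u^*=t-1$ on $(1,2]$. With $y=\int_0^1u\,dt$, we have
$$J(u)-J(u^*)=\tfrac12(1-y^2)+\int_0^1(1-u)(1+u-b)\,dt+30\int_1^2(u-u^*)^2dt.\tag{15}$$
All three terms are nonnegative, and $u^*$ is the unique optimal control.

**LEMMA 5.1.** *Start from $u^0=0$ and put $y_i=\int_0^1u^i\,dt$. Let $1\le k\le\infty$. Suppose that for each $i<k$ there is a $t_i\in(0,1)$ with $b(t_i)=y_i<t_i$, and put $D_i=t_i-y_i$.*

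(i) *For $i<k$, the gap $G_i$ is positive, $u^i$ vanishes on $(t_i,1]$, the restriction of $\bar u^i$ to $[0,1]$ is the indicator function of $[0,t_i]$, and*
$$y_{i+1}=y_i+\sigma_iD_i.\tag{16}$$
*Moreover, $\sum_{i<k}\sigma_i^2<13/\alpha$.*

(ii) *If $k=\infty$ and $D_i\ge\delta_i$ for a positive nonincreasing sequence $\{\delta_i\}$, then $\inf_iG_i/\delta_i>0$.*

(iii) *If $k=\infty$, then $D_i\to0$. If also $t_i\to1$, then $u^i\to u^*$ in $L_2$.*

**THEOREM 5.1.** *Fix $\alpha,\beta\in(0,1)$ and a positive nonincreasing sequence $\{\varepsilon_i\}$. There exist a problem of the form (1), (2) and an initial control with $G_i\ge\varepsilon_i$ for all $i$ if and only if $\sum_i\varepsilon_i^2<\infty$. In that case the cost may be taken to be a positive multiple of (14), with $b$ depending on $\alpha$, $\beta$ and the sequence, and with the iterates converging in $L_2$ to the optimal control.*

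**PROOF.** Necessity follows from (6). For sufficiency, we define $b$ as the algorithm proceeds. Put
$$E_i=\sum_{j\ge i}\varepsilon_j^2,\qquad K_i=\frac{13}{\alpha}-\sum_{j<i}\sigma_j^2,\qquad\gamma=\frac1{2\sqrt{E_0K_0}},\qquad t_i=1-\gamma\sqrt{E_iK_i}.$$
Then $t_0=\frac12$. Let $b(t)=t-\frac12$ on $[0,t_0]$, so that $b(t_0)=y_0=0$ and $D_0=\frac12\ge\gamma\varepsilon_0$.

Suppose that $b$ has been defined on $[0,t_i]$, with $b(t_j)=y_j$ and $D_j\ge\gamma\varepsilon_j$ for $j\le i$. Since $y_i<t_i<1$, it has a continuous strictly increasing extension to $[0,1]$ with values in $[-1,1]$. By Lemma 5.1(i), the controls $u^j$ and $\bar u^j$ with $j\le i$ vanish on $(t_i,1]$ for every such extension. Hence $\sigma_0,\dots,\sigma_i$ and $u^{i+1}$ do not depend on the extension, and $K_{i+1}>0$. This determines $t_{i+1}<1$.

Cauchy's inequality in $R^2$ gives
$$\sqrt{E_iK_i}=\sqrt{(E_{i+1}+\varepsilon_i^2)(K_{i+1}+\sigma_i^2)}\ge\sqrt{E_{i+1}K_{i+1}}+\sigma_i\varepsilon_i .$$
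Thus $t_{i+1}-t_i\ge\gamma\sigma_i\varepsilon_i>0$. By (16), $y_{i+1}>y_i$ and
$$D_{i+1}=(1-\sigma_i)D_i+(t_{i+1}-t_i)\ge\gamma\varepsilon_i\ge\gamma\varepsilon_{i+1}.$$
Extend $b$ affinely to $[t_i,t_{i+1}]$ with $b(t_{i+1})=y_{i+1}$. This completes the inductive step.

Since $E_i\to0$, we have $t_i\to1$. Setting $b(1)=\lim y_i$ makes $b$ continuous and strictly increasing on $[0,1]$. By Lemma 5.1, $u^i\to u^*$ in $L_2$ and $G_i\ge C\varepsilon_i$ for some $C>0$. Dividing $J$ by $C$ leaves the iterates unchanged and gives $G_i\ge\varepsilon_i$. ∎

## 6. An illustrative example

The exponent $1/2$ can be approached by rational problems which do not depend on $\alpha$ and $\beta$. Let $\nu\ge1$ be an integer, and in (14) take
$$b(t)=t-(1-t)^{\nu+1}.$$
We claim that, for all $\alpha,\beta\in(0,1)$, the iterates from $u^0=0$ converge to $u^*$ in $L_2$ and satisfy
$$G_i\ge C\,i^{-\frac12-\frac1{2\nu}},\qquad J(u^i)-J(u^*)\ge C\,i^{-\frac1{2\nu}}\qquad(i\ge1),\tag{17}$$
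where $C=C(\alpha,\beta,\nu)>0$.

If $0\le y_i<1$, then $t_i=b^{-1}(y_i)$ lies in $(y_i,1)$, and (16) gives $y_i<y_{i+1}\le t_i<1$. So Lemma 5.1 applies with $k=\infty$. Put $r_i=1-t_i$. Then $D_i=r_i^{\nu+1}$ is decreasing, and Lemma 5.1(iii) gives $t_i\to1$ and $u^i\to u^*$.

Since $b'\ge1$, we have $r_i-r_{i+1}\le y_{i+1}-y_i=\sigma_ir_i^{\nu+1}$. For large $i$ we have $\nu\sigma_ir_i^\nu\le\frac12$, and hence
$$r_{i+1}^{-\nu}\le r_i^{-\nu}(1-\sigma_ir_i^\nu)^{-\nu}\le r_i^{-\nu}+2\nu\sigma_i .$$
Also $\sum_{j<i}\sigma_j\le(13i/\alpha)^{1/2}$ by Lemma 5.1(i). Therefore $r_i^{-\nu}=O(i^{1/2})$. The first bound in (17) now follows from Lemma 5.1(ii) with $\delta_i=D_i$. The second follows from (15), because $1-y_i^2\ge r_i$.

**REMARK 6.1.** The lower bounds of Sections 5 and 6 use only that the step is positive, satisfies (4), and is determined by the cost along the search segment. They therefore also hold for the two step rules of [12], exact line search and the short step, which satisfy (4) with $\alpha=\frac12$. Theorem 4.1 holds for exact line search as well, since $\Gamma_i\le0$ there.

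## Appendix

**Proof of Lemma 3.1.** Put $N=2m$, so that $h=2N$. Let $M=N(N+1)/2$ and $T=2(N+M)$. For $1\le k\le N+M$, define
$$\ell_k=2^{-\lfloor(k-1)/N\rfloor},\qquad B_k=[2k-\ell_k,\,2k].$$
For every $k>N$, except the odd $k<2N$, let $a=1/\ell_k$ on $[2k-2\ell_k,\,2k-\ell_k)$. Let $a=0$ elsewhere. Since $\ell_{k-N}=2\ell_k$, the translate of this interval by $-h$ lies in $B_{k-N}$.

The right side of (7) vanishes almost everywhere on each $B_k$. Thus $x$ is equal on $B_k$ to the constant $X_k=x(2k)$. Integrating (7) gives, for $j=1,\dots,m$,
$$X_{2j-1}=X_{2j}=p_1+\dots+p_j,$$
$$X_{N+2j-1}=X_{N+2j-2}+q_j,\qquad X_{N+2j}=X_{N+2j-1}+X_{2j},$$
and
$$X_k=X_{k-1}+X_{k-N}\qquad(k>2N).\tag{A1}$$
So each $X_k$ is a linear form in $(p,q)$ with integer coefficients. The span of $X_{N+1},\dots,X_{2N}$ contains $X_2,X_4,\dots,X_N$, hence every $p_j$, and then every $q_j$. These $N$ forms are therefore a basis.

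The characteristic equation of (A1) is
$$\omega^{N-1}(\omega-1)=1.\tag{A2}$$
Its roots $\omega_1,\dots,\omega_N$ are nonzero. They are simple, because the derivative of the left side can vanish only at $0$ and $(N-1)/N$, and neither is a root. Hence
$$X_k=\sum_{i=1}^N\omega_i^kY_i\qquad(k>N)$$
for some basis $Y_1,\dots,Y_N$ of the complex linear forms.

By (A2), $(\omega_i-1)(\omega_j-1)=(\omega_i\omega_j)^{1-N}$. The product $\omega_i\omega_j$ thus determines the sum $\omega_i+\omega_j$, and so determines the unordered pair of roots. The $M$ products $\omega_i\omega_j$ with $i\le j$ are consequently distinct and nonzero. Now
$$X_k^2=\sum_i(\omega_i^2)^kY_i^2+2\sum_{i<j}(\omega_i\omega_j)^kY_iY_j .$$
By Vandermonde's determinant, $X_{N+1}^2,\dots,X_{N+M}^2$ form a basis of the quadratic forms. They have integer coefficients, so $Q=\sum_{k=N+1}^{N+M}\rho_kX_k^2$ with rational $\rho_k$. Take $\rho=\rho_k/\ell_k$ on $B_k$ for these $k$, and $\rho=0$ elsewhere. ∎

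**Proof of Lemma 4.1.** We use three blocks of coordinates. A configuration with counters $c_1,\dots,c_d$ is represented in the first block by the following numbers:

- the amplitude $\Theta=\lambda2^{-c_1}$;
- for each state $l$, a number $e_l$, equal to $\Theta$ if $l$ is the current state and to $0$ otherwise;
- for each counter, the number $g_j=\Theta2^{-c_j}$.

The second block contains copies of these numbers, together with $\zeta_j=(2g_j-\Theta)^+$. Thus $\zeta_j=\Theta$ if $c_j=0$, and $\zeta_j=0$ otherwise. For a transition $\tau=(l,Z)$, the expression
$$\Delta_\tau=(\Theta-e_l)+\sum_{j\in Z}(\Theta-\zeta_j)+\sum_{j\notin Z}\zeta_j$$
is linear in the second block. It is zero if $\tau$ applies, and at least $\Theta$ otherwise.

The third block contains a copy of $\Theta$ and the numbers
$$f_\tau=(\Theta-\Delta_\tau)^+,\qquad g_{\tau j}=(g_j-\Delta_\tau)^+ .$$
These equal $\Theta$ and $g_j$ if $\tau$ applies, and vanish otherwise. The next configuration is therefore represented by
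$$\Theta'=\sum_\tau2^{-\delta_1(\tau)}f_\tau,\qquad e_l'=\sum_{\tau\text{ leading to }l}2^{-\delta_1(\tau)}f_\tau,\qquad g_j'=\sum_\tau2^{-\delta_1(\tau)-\delta_j(\tau)}g_{\tau j}.$$
In the halting state no transition applies, and all these sums are zero.

Each block is the positive part of a rational linear function of the preceding block, in cyclic order. Let $A$ be the block cyclic matrix formed from these three linear maps. Let $z^0$ represent the initial configuration in the first block and vanish in the others. Then at most one block of each $z^k$ is nonzero. The assertions hold with $\Lambda$ equal to the sum of the three amplitude coordinates. ∎

**Proof of Lemma 4.2.** Counter machines compute every partial recursive function [14], and in particular the function $(e,j)\mapsto\varphi_e(j)$. Hence there is a machine, using counters $c_4,\dots,c_d$, which on input $e$ computes $\varphi_e(1),\varphi_e(2),\dots$ in turn and treats each value as follows. If the value is $0$, it halts. If the value is $n+1$, it enters a state $O_1$ with $c_4=n$. It goes on to the next value when restarted in a state $R$ with $c_4=0$ and its other counters unchanged.

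Adjoin counters $c_1,c_2,c_3$, initially zero. Let every transition of this machine also add $1$ to both $c_1$ and $c_2$. Connect $O_1$ to $R$ by the following transitions.

| State | Test | Increment of $(c_1,c_2,c_3,c_4)$ | Next state |
|---|---|---|---|
| $O_1$ | $c_4>0$ | $(1,0,1,-1)$ | $O_1$ |
| $O_1$ | $c_4=0$ | $(0,0,0,0)$ | $O_2$ |
| $O_2$ | none | $(0,0,0,0)$ | $O_3$ |
| $O_3$ | none | $(0,0,0,0)$ | $O_4$ |
| $O_4$ | $c_2>0$ | $(-1,-1,0,0)$ | $O_4$ |
| $O_4$ | $c_2=0$ | $(0,0,0,0)$ | $O_5$ |
| $O_5$ | $c_3>0$ | $(1,2,-1,0)$ | $O_5$ |
| $O_5$ | $c_3=0$ | $(1,1,0,0)$ | $R$ |

Suppose that $O_1$ is entered with $(c_1,c_2,c_3,c_4)=(c,c,0,n)$. Then $O_2$, $O_3$ and $O_4$ are entered with $(c+n,c,n,0)$. Next $O_5$ is entered with $(n,0,n,0)$, and $R$ with $(2n+1,2n+1,0,0)$. So the relations $c_1=c_2$ and $c_3=0$ are restored, and all counters stay nonnegative.

In case (i), put $n_0=0$. The sequence $\{c_1(k)\}$ is then the concatenation, over $j\ge1$, of the pairs of lists
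$$(n_{j-1},\,n_{j-1}+1,\,\dots,\,V_j,\,V_j),\qquad(V_j,\,V_j,\,V_j-1,\,\dots,\,n_j),$$
for certain integers $V_j\ge\max(n_{j-1},n_j)$. The first list ends in state $O_2$. The second begins in $O_3$ and ends with the last configuration in $O_4$. Since
$$\sum_{c=n}^V2^{-c}+2^{-V}=2^{1-n},$$
the two lists contribute $2^{1-n_{j-1}}+2^{1-n_j}$ to $S(e)$, whatever the value of $V_j$. Summation over $j$ gives the formula for $S(e)$. The $j$th pair ends at an index $k\ge j$ with $c_1(k)=n_j$.

In case (ii), the state $O_1$ is never reached. Then $c_1(k)=k$, so $S(e)\le2$, and the machine halts exactly when $\varphi_e(1)=0$. ∎

**Proof of Lemma 5.1.** At $u^i$ we have
$$H=y_i-b(t)+2u^i\ \text{ on }[0,1],\qquad H=60(u^*-u^i)\ \text{ on }(1,2].$$

(i) Suppose that $u^i=0$ on $(t_i,1]$, as is true for $i=0$. Then $H>0$ on $[0,t_i)$ and $H<0$ on $(t_i,1]$. This gives the stated form of $\bar u^i$. Since $\int_0^{t_i}(1-u^i)\,dt=D_i>0$, it also gives $G_i>0$ and (16). If $i+1<k$, then $y_{i+1}>y_i$ implies $t_{i+1}>t_i$, and the induction continues.

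On $(1,2]$, each $u^i$ is a step function, by induction. So $u^i\ne u^*$ almost everywhere there. The direction $\bar u^i$ is $0$ where $u^i>u^*$ and $1$ where $u^i<u^*$. Hence $|\bar u^i-u^i|\ge\min(t-1,2-t)$ on $(1,2]$, and
$$\Gamma_i\ge-\tfrac12-1+\tfrac{30}{12}=1.$$
By (5), $\sigma_i\le G_i$. Since $J(u^0)=10$ and $J\ge-\frac52$, the first estimate in (6) gives $\sum_{i<k}\sigma_i^2<13/\alpha$.

(ii) Put $M_i=\int_0^1u^i(1-u^i)\,dt$. The integrand in (3) is nonnegative at the maximizer, and $H\ge2u^i$ on $[0,t_i]$. Therefore $G_i\ge2M_i$. On $[0,t_i]$ we have $u^{i+1}=(1-\sigma_i)u^i+\sigma_i$, so
$$M_{i+1}=(1-\sigma_i)^2M_i+\sigma_i(1-\sigma_i)D_i.\tag{A3}$$
By (i), there is an $i_0\ge1$ such that $\sigma_i\le\frac12$ for $i\ge i_0-1$. Then $M_{i_0}>0$ by (A3). Choose $\vartheta\in(0,\frac13]$ with $M_{i_0}\ge\vartheta\delta_{i_0}$. For $0\le\sigma\le\frac12$,
$$(1-\sigma)^2\vartheta+\sigma(1-\sigma)-\vartheta=\sigma\big[1-\sigma-\vartheta(2-\sigma)\big]\ge0.$$
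Induction in (A3) now gives $M_i\ge\vartheta\delta_i$ for all $i\ge i_0$. The finitely many earlier gaps are positive, so (ii) follows.

(iii) The sequences $t_i$ and $y_i$ are increasing and bounded, so $D_i$ converges. If its limit were positive, (ii) with a constant sequence $\delta_i$ would contradict $G_i\to0$. Hence $D_i\to0$. If $t_i\to1$, then $y_i\to1$, and so $u^i\to1$ in $L_2(0,1)$. Finally, (3) gives
$$G_i\ge\int_1^2H\,(u^*-u^i)\,dt=60\int_1^2(u^i-u^*)^2dt,$$
so $u^i\to u^*$ in $L_2(1,2)$ as well. ∎
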